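# Near global optimality of the null space gradient flow for light planar structures started from a ground structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the null space gradient flow of Feppon, Allaire and Dapogny for minimizing the volume of a planar, isotropic elastic shape under several compliance constraints. The holes are true voids, the gradient is taken in $H^1$, and neither a perimeter penalty nor hole nucleation is used. We work in the limit of light structures, with loads and supports on small interior discs. The initial design is a feasible network of straight bars with rounded joints, and the bar thickness is comparable to the regularization length of the metric. We prove that the flow exists on any prescribed time interval once the structure is light enough, and that it converges to an explicit mirror descent for the bar thicknesses. As a consequence, for every $\delta>0$, the flow issued from a sufficiently rich and light network reaches a feasible shape whose volume is within a factor $1+\delta$ of the infimum over all shapes, of any topology. An example shows that, on this time scale, a large number of initial holes does not suffice.

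**Keywords.** Shape and topology optimization, null space method, gradient flows, global optimality, Michell trusses.

**AMS subject classifications.** 49Q10, 74P05, 65K10, 35R35.

**Contents.** 1. Introduction. 2. Setting and main results. 3. The effective flow of the bar thicknesses. 4. A priori estimates along the trajectories. 5. Passage to the limit. 6. Comparison with arbitrary shapes. 7. Conclusion and perspectives.

## 1. Introduction

A model problem of structural design is to find the lightest body that is stiff enough under each of $m$ loads:

$$\min_\Omega\ \mathrm{Vol}(\Omega)\quad\text{s.t.}\quad C_i(\Omega)\le L,\quad i=1,\dots,m. \tag{1.1}$$

Here $C_i$ is the elastic compliance for the $i$-th load. In [16], Feppon, Allaire and Dapogny treat (1.1) with their null space gradient flow. The shape derivatives are identified with vector fields through an $H^1$ inner product, the steepest descent direction is projected onto the cone of feasible directions, and the boundary is moved accordingly. As is customary with the level set method [3], the computation starts from a perforated design.

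There is little theoretical reason to expect a good outcome. Problem (1.1) is not convex, and a motion of the boundary cannot create holes. Since $H^1$ does not embed in $W^{1,\infty}$, even the existence of the flow requires a proof. Recent convergence results concern stationarity: see [18] for related algorithms with equality constraints, and [13] for $W^{1,\infty}$ steepest descent with a scalar state equation. Error estimates for discretized $H^1$ shape flows are obtained in [17] under regularity assumptions. We know of no published result that compares the output of a boundary variation flow in elasticity with the global infimum.

This article proves such a result in the plane, for light structures ($L\to\infty$). The initial designs are feasible, thickened *ground structures*, that is, plane graphs of candidate bars [15].

Our first result, Theorem 1, describes the flow. On any given time interval it exists for large $L$, and the bars stay asymptotically straight. Their thicknesses $h_b$, measured in units of the regularization length, obey in the limit

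$$\dot h_b=\big(1-e^{-h_b}\big)\Big(\sum_{i=1}^m\mu_i\frac{q_{ib}^2}{h_b^2}-1\Big), \tag{1.2}$$

where $q_{ib}$ is the axial force in bar $b$ under load $i$, and the $\mu_i$ are the multipliers of the constraints. This is a mirror descent for a convex problem.

Our second result, Theorem 2, concerns the ground structure that joins all pairs of points of a sufficiently dense finite set. The flow then comes within any prescribed factor $1+\delta$ of the infimum of (1.1) over **all** shapes, provided $L$ is large enough. It does so without any topological change.

Several earlier works are related to these statements. The relation between light optimal shapes and Michell trusses was derived formally in [4], studied for multiple loads in [11], and justified in [20, 7, 6]. The lower bound of Section 6 belongs to this static theory, and we include a proof only to cover our loads and supports. Equations close to (1.2) are used in Physarum-type network models [9], and their analysis by a Bregman distance is classical [5]. The idea that a rich initialization can lead a nonconvex gradient flow to a global optimum appears, for neural networks, in [12].

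The new step is the derivation of (1.2) from the free boundary problem, and it does not follow from the static theory. A deflection of a bar by a single thickness changes its compliance by a factor of order one. Moreover, the dissipated energy is of order $L$, which is far too large to rule out the pinching of a bar at one place. We therefore need pointwise estimates that are uniform in $L$.

Section 2 defines the flow and states the theorems, and Section 3 analyzes (1.2). Sections 4 and 5 prove Theorem 1. Section 6 proves Theorem 2 and gives the example announced in the abstract.

## 2. Setting and main results

### 2.1. The shape optimization problem

Let $D\subset\mathbb R^2$ be bounded, open and convex. Let $S,F\subset D$ be disjoint finite sets of support points and load points, with $\#S\ge2$. The $i$-th load consists of forces $f_i(x)\in\mathbb R^2$, $x\in F$, not all zero. We write $f_i\cdot w=\sum_{x\in F}f_i(x)\cdot w(x)$.

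The linearized strain is $\varepsilon(u)$. The Hooke law $A$ is isotropic and positive definite, normalized by $A^{-1}(\tau\otimes\tau):(\tau\otimes\tau)=1$ for unit vectors $\tau$.

We take the regularization length as the unit of length, and $LD$ as the hold-all domain. Fix $\rho=\rho(L)$ such that

$$\rho\to\infty,\qquad \rho^2/L\to0\qquad(L\to\infty).$$

Loads and supports act on the *pads* $P_x=B(Lx,\rho/2)$, $x\in S\cup F$. A *shape* is any open set $\Omega\subset LD$ containing the closed pads. Its compliances are

$$C_i(\Omega)=\sup_u\Big(2\mathcal L_i(u)-\int_\Omega A\varepsilon(u):\varepsilon(u)\Big),\qquad \mathcal L_i(u)=\sum_{x\in F}\frac{f_i(x)}{|P_x|}\cdot\int_{P_x}u,$$

where $u\in H^1(\mathbb R^2,\mathbb R^2)$ vanishes on $P_x$ for $x\in S$. We denote by $V_L$ the infimum of (1.1) over all shapes.

*Remark 1.* After dividing lengths by $L$, this is a problem in the fixed domain $D$, with regularization length $\gamma=1/L$ and volume of order $\gamma$. The bars below have thickness comparable to $\gamma$. In [16], $\gamma$ is a few mesh sizes, so this corresponds to bars that are a few elements thick.

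### 2.2. The null space gradient flow

Fix the Hölder exponents $\alpha=1/2$ and $\beta=1/4$. A shape is *regular* if it is connected, of class $C^{1,\alpha}$ and compactly contained in $LD$. Let $\Gamma$ be its boundary, $n$ the outer normal, $u_i$ the displacements and $\sigma_i=A\varepsilon(u_i)$ the stresses. The pads are kept fixed. Since $\sigma_in=0$ on $\Gamma$, Hadamard's formulas [3, 19] read

$$\mathrm{DVol}\,\xi=\int_\Gamma\xi\cdot n,\qquad \mathrm DC_i\,\xi=-\int_\Gamma|\sigma_i|^2\,\xi\cdot n .$$

Gradients are taken for $a(\theta,\xi)=\int_{\mathbb R^2}(\nabla\theta:\nabla\xi+\theta\cdot\xi)$. This is the inner product (6.7) of [16], integrated over the plane. The velocity $\theta=-\nabla\mathrm{Vol}-\sum_i\mu_i\nabla C_i$ is thus the single layer potential defined by

$$(1-\Delta)\theta=-p\,n\,\mathcal H^1|_\Gamma,\qquad p=1-\sum_i\mu_i|\sigma_i|^2. \tag{2.1}$$

At a feasible shape the range space step of [16] vanishes. The multipliers solve the dual problem (3.13) of [16], whose optimality conditions are

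$$\mu_i\ge0,\qquad \mu_i=0\ \text{ if }C_i<L,\qquad \mathrm DC_i\,\theta\le0\ \text{ and }\ \mu_i\,\mathrm DC_i\,\theta=0\ \text{ if }C_i=L. \tag{2.2}$$

In particular, the volume decreases:

$$\mathrm{DVol}\,\theta=-a(\theta,\theta). \tag{2.3}$$

**Definition 1.** A *trajectory* issued from a regular shape $\Omega_0$ is a locally Lipschitz curve of embeddings $X_t\in C^{1,\alpha}(\Gamma_0,\mathbb R^2)$, $0\le t<t_1$, with $X_0=\mathrm{id}$, together with locally bounded measurable multipliers $\mu(t)$. We require that $\Gamma_t=X_t(\Gamma_0)$ bounds a regular feasible shape $\Omega_t$, and that $\partial_tX_t=\theta\circ X_t$, (2.1) and (2.2) hold for almost every $t$. A trajectory is *maximal* if it cannot be extended.

We use three classical estimates. For the first two, let the unit disc $B$ be divided into $B^\pm$ by a graph $\Gamma$ through its centre, of small $C^{1,\alpha}$ norm, and let $B'$ be the concentric disc of radius $1/2$.

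**(E1)** Suppose $\sigma=A\varepsilon(u)$ is divergence free in $B^-$, with $\sigma n=g$ on $\Gamma$. Then, for some infinitesimal rigid motion $r$,
$$\|u-r\|_{C^{1,\alpha}(B^-\cap B')}\le C\big(\|\sigma\|_{L^2(B^-)}+\|g\|_{C^\alpha}\big).$$

**(E2)** Suppose $-\Delta z=f+\operatorname{div}H+g\,\mathcal H^1|_\Gamma$ in $B$. Then
$$\|\nabla z\|_{C^\alpha(B^\pm\cap B')}\le C\big(\|z\|_\infty+\|f\|_\infty+\|H\|_{C^\alpha(B^+)}+\|H\|_{C^\alpha(B^-)}+\|g\|_{C^\alpha}\big).$$

These Schauder estimates (see [2, 14]) also hold with the exponent $\beta$, in the interior, and with Hölder coefficients and Hölder sources in divergence form.

**(E3)** On a John domain $U$ of diameter $d$, there is a rigid motion $r$ with
$$d^{-1}\|u-r\|_{L^2(U)}+\|\nabla(u-r)\|_{L^2(U)}\le C\|\varepsilon(u)\|_{L^2(U)},$$
where $C$ depends only on the John constant [1]. This covers uniformly bi-Lipschitz images of uniformly Lipschitz domains, at any scale.

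**Proposition 1.** *Let $\Omega_0$ be regular and feasible. Assume that $\sigma_i\not\equiv0$ on $\Gamma_0$ whenever $C_i(\Omega_0)=L$. Then there is a trajectory issued from $\Omega_0$.*

*Proof.* The maps $\mathcal F_0(X)=\nabla\mathrm{Vol}\circ X$ and $\mathcal F_i(X)=\nabla C_i\circ X$ are locally Lipschitz in $C^{1,\alpha}(\Gamma_0)$. To see this, extend $X-\mathrm{id}$ linearly to a $C^{1,\alpha}$ field supported near $\Gamma_0$, and pull back the elasticity system and (2.1). The resulting coefficients are Lipschitz functions of $X$ with values in $C^\alpha$. The energy estimate, (E1) and (E2), applied to the difference of two solutions, give the claim.

Inactive constraints can be ignored for a short time. For $\mu\ge0$ supported on the active ones, set $g=\sum_i\mu_i\nabla C_i$. Testing with a field $\xi$ such that $\xi\cdot n>0$ gives $\|g\|_{H^1}\ge c|\mu|$ for $X$ near the identity. Now solve

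$$\dot X^k=-\mathcal F_0(X^k)-\sum_i\mu_i^k\mathcal F_i(X^k),\qquad \mu_i^k=k\,(C_i(X^k)-L)^+.$$

We have $\frac{d}{dt}\frac12|\mu^k|^2=-k\,a(g,\nabla\mathrm{Vol}+g)$, which is negative when $c|\mu^k|>\|\nabla\mathrm{Vol}\|_{H^1}$. Hence the $X^k$ exist on a common interval, and a subsequence of the bounded sequence $\mu^k$ converges weakly-$*$ to some $\mu$.

Let $X$ solve the same equation with the multipliers $\mu$. The integrals $\int_0^t(\mu_i^k-\mu_i)\mathcal F_i(X)$ tend to zero uniformly, so $X^k\to X$ by Gronwall's lemma. The limit is feasible, and $\mu_i=0$ almost everywhere on $\{C_i<L\}$. Finally, $\frac d{dt}C_i=0$ almost everywhere on $\{C_i=L\}$, which gives (2.2). ∎

### 2.3. Ground structures and statement of the results

Let $G\subset D$ be a finite connected plane graph with straight edges. Assume that its nodes include $S\cup F$ and have degree at least two. For an edge $b=[x,x']$ of length $\ell_b$ and a nodal displacement $w$, set

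$$\varepsilon_b(w)=\ell_b^{-2}\,(w(x')-w(x))\cdot(x'-x).$$

Nodal displacements are always required to vanish on $S$. Let $\mathcal Q_i$ be the affine space of axial forces $q=(q_b)$ such that $f_i\cdot w=\sum_b\ell_bq_b\varepsilon_b(w)$ for all $w$. We call $G$ a *ground structure* if every $\mathcal Q_i$ is nonempty.

For thicknesses $h=(h_b)\ge0$, define

$$v(h)=\sum_b\ell_bh_b,\qquad c_i(h)=\min_{q\in\mathcal Q_i}\sum_b\frac{\ell_bq_b^2}{h_b},\qquad V(G)=\min\{v(h):c_i(h)\le1\ \ \forall i\},$$

with the convention $0/0=0$. The functions $c_i$ are convex and lower semicontinuous. For $h>0$ they are smooth, the minimizer $q_i(h)$ is unique and smooth, and $\partial_bc_i=-\ell_bq_{ib}^2/h_b^2$.

**Definition 2.** Let $h^0>0$ be so large that $c_i(h^0,\dots,h^0)<1$ for all $i$. Let $\mathcal N$ be the union of $\{\operatorname{dist}(\cdot,LG)<h^0/2\}$ and of the discs $B(Lx,\rho)$ around all the nodes. The *initial design* $\Omega_0$ is the complement of the union of all closed discs of radius $\rho$ that do not meet $\mathcal N$.

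Thus $\Omega_0$ consists of bars of thickness $h^0$, joined by fillets of radius $\rho$. With $\lambda(h)=1-e^{-h}$, the precise form of (1.2) is

$$\ell_b\dot h_b=-\lambda(h_b)\,\partial_b\Big(v+\sum_i\mu_ic_i\Big),\quad h_b(0)=h^0,\quad c_i(h)\le1,\quad \mu_i\ge0,\quad \mu_i(c_i(h)-1)=0, \tag{2.4}$$

where $h>0$ is locally Lipschitz and $\mu$ is locally bounded.

**Theorem 1.** *Let $G$ be a ground structure and $h^0$ be as in Definition 2. Then (2.4) has a unique solution $h$ on $[0,\infty)$. For every $T>0$, the following hold.*

1. *For $L$ large enough, $\Omega_0$ is regular and feasible, trajectories issued from $\Omega_0$ exist, and every maximal one is defined on $[0,T]$.*
2. *As $L\to\infty$, the initially straight sides of the bar $b$ lie at time $t$ at signed distances $\pm h_b(t)/2+o(1)$ from its axis, and*
$$L^{-1}\mathrm{Vol}(\Omega_t)\to v(h(t)),\qquad L^{-1}C_i(\Omega_t)\to c_i(h(t)).$$
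*These limits are uniform in $t\in[0,T]$ and in the choice of the trajectory.*

For a finite, non-collinear set $Z$ with $S\cup F\subset Z\subset D$, let $G(Z)$ be the union of all segments between points of $Z$, with a node added at each crossing. If all the $\varepsilon_b(w)$ vanish, then $w|_Z$ is a rigid motion vanishing at two points, so $w|_Z=0$. Hence $G(Z)$ is a ground structure for any forces.

**Theorem 2.** *Let $(Z_n)$ be an increasing sequence of such sets, with dense union in $D$, and let $\delta>0$. For every sufficiently large $n$, and every $h^0$ as in Definition 2 for $G(Z_n)$, there exist $T$ and $L_0$ with the following property. If $L\ge L_0$, every maximal trajectory issued from $\Omega_0$ is defined on $[0,T]$, and*

$$\mathrm{Vol}(\Omega_t)\le(1+\delta)\,V_L,\qquad C_i(\Omega_t)\le L\quad(i=1,\dots,m)$$

*at $t=T$ and at all later times at which it is defined.*

Neither theorem assumes a constraint qualification or any regularity of the evolving shapes.

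## 3. The effective flow of the bar thicknesses

Existence for (2.4) will be obtained in Section 5.4. Here we treat uniqueness and the long time behavior.

**Proposition 2.** *System (2.4) has at most one solution $h$. If $h^*$ is a minimizer for $V(G)$, then*

$$0\le v(h(t))-V(G)\le\frac{\mathcal B(h(0))}{t},\qquad \mathcal B(h):=\sum_b\ell_b\int_{h_b}^{h_b^*}\frac{h_b^*-r}{\lambda(r)}\,dr. \tag{3.1}$$

*Proof.* In the variables $k_b=\int_1^{h_b}(\ell_b/\lambda)^{1/2}$, the system reads $\dot k=-\nabla_k v-\sum_i\mu_i\nabla_kc_i$. Let $k,k'$ be two solutions on a compact interval. When $\mu_i>0$ we have $c_i(k')\le1=c_i(k)$, so $\nabla c_i(k)\cdot(k'-k)\le C|k-k'|^2$. The same holds with the two solutions exchanged. Therefore $\frac d{dt}|k-k'|^2\le C|k-k'|^2$, which proves uniqueness.

Since $\mu_i\frac d{dt}c_i=0$ almost everywhere, $\frac d{dt}v=-|\dot k|^2\le0$. The function $\mathcal B$ is nonnegative, and it is finite even if some $h_b^*$ vanish. By convexity and complementarity,

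$$\frac d{dt}\mathcal B(h)=\nabla\Big(v+\sum_i\mu_ic_i\Big)(h)\cdot(h^*-h)\le v(h^*)-v(h).$$

Integrating, and using that $v(h(t))$ is nonincreasing, gives (3.1). ∎

*Remark 2.* Since $\lambda(h)\le h$, we have $h_b(t)\ge h^0e^{-t}$. A bar that is useless early on is never lost and can grow back. This is an effect of the $H^1$ metric, in which the velocities induced by the two sides of a thin bar almost cancel.

## 4. A priori estimates along the trajectories

In Sections 4 and 5 we fix $G$, $h^0$ and $T$. We let $L\to\infty$ along an arbitrary sequence, with an arbitrary maximal trajectory for each $L$. After describing $\Omega_0$, we estimate the trajectory up to a stopping time.

### 4.1. Geometry of the initial design

Along each edge $b$ we use Cartesian coordinates $(s,y)$ in which its axis is $[0,L\ell_b]\times\{0\}$.

Consider the sector between two consecutive edges at a node. If its angle is at most $\pi/3$, then $\Gamma_0$ consists there of two straight sides joined by one arc of radius $\rho$. Otherwise the two sides are joined by a fillet, an arc of the nodal disc and a second fillet. In both cases, the arc that continues a straight side spans an angle of at least $\pi/3-o(1)$. This description gives the following facts for large $L$.

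**(G1)** The curve $\Gamma_0$ is of class $C^{1,1}$, with curvature at most $1/\rho$. Two of its points at distance $d<h^0/2$ are joined by an arc of length at most $2d$. Both sides of the edge $b$ are straight over a maximal interval $I_b$ of length $L\ell_b-O(\rho)$. Outside these *straight parts*, $\Omega_0$ has area $O(\rho^2)$ and $\Gamma_0$ has length $O(\rho)$.

**(G2)** Extend $I_b$ by $\rho/2$ at both ends. Over the extended interval, the two sides are $1$-Lipschitz graphs $g^\pm$ with $\pm g^\pm\ge h^0/2$. We call the region between them the *bar* $b$. Its width at both ends is comparable to $\rho$. The bars are disjoint, and the rest of $\Omega_0$ consists of one *joint* per node. Each joint contains $B(Lx,\rho)$ and is uniformly Lipschitz after scaling by $1/\rho$.

Subdivide each bar at abscissas whose spacing is a small fixed fraction of the local width, up to a factor two. Take the associated hat functions of $s$, and merge the extreme ones with the indicator functions of the adjacent joints. This gives a Lipschitz partition of unity $(\phi_k)$ on $\Omega_0$, with *cells* $U_k=\{\phi_k>0\}$ of diameters $d_k\ge c$.

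**(G3)** The cells are uniformly John, and $|\nabla\phi_k|\le C/d_k$. Their intersection graph is a subdivision of $G$. A nonempty overlap $U_k\cap U_l$, $k\ne l$, is a slice of a bar on which $\phi_k+\phi_l=1$. It contains a disc of radius $cd_k$, and $d_k\simeq d_l$. Only $O(\rho)$ cells are not contained in the straight parts.

**(G4)** Given points $x_L\in\Gamma_0$, a subsequence of $\Omega_0-x_L$ converges locally in $C^{1,\alpha}$. If $x_L$ lies on a cross-section of a bar of bounded width, the limit is a strip parallel to the axis. Otherwise it is a half-plane, and for each fixed $R$ the set $\Omega_0\cap B(x_L,R)$ eventually lies in a single cell.

**Lemma 1.** *For large $L$, the shape $\Omega_0$ is feasible.*

*Proof.* Let $u$ be an admissible displacement, and write $\|\varepsilon(u)\|$ for the norm in $L^2(\Omega_0)$. By (E3), each node has a rigid motion $r_x$ with $\|u-r_x\|_{H^1(B(Lx,\rho))}\le C\rho\|\varepsilon(u)\|$. We can take $r_x=0$ for $x\in S$. Put $w(x)=r_x(Lx)$ and $R_b=(0,L\ell_b)\times(-h^0/2,h^0/2)$.

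The averages of $u$ over the pads and over the ends of the $R_b$ differ from the corresponding values of $w$ by at most $C\rho\|\varepsilon(u)\|$. Hence, for $q=q_i(h^0,\dots,h^0)$,

$$\mathcal L_i(u)=\sum_b\frac{q_b}{h^0}\int_{R_b}\varepsilon_{ss}(u)+O(\rho)\,\|\varepsilon(u)\|.$$

The rectangles overlap on a set of area $O(1)$. The Cauchy–Schwarz inequality gives $C_i(\Omega_0)^{1/2}\le(Lc_i(h^0,\dots,h^0)+C)^{1/2}+C\rho$, which is less than $L^{1/2}$ for large $L$. ∎

### 4.2. Regularity of the boundary

Let $\Omega_t^1$ be the set of points of $\Omega_t$ within distance $1$ of $\Gamma_t$, and define

$$\Theta(t)=\|\theta\|_{W^{1,\infty}(\mathbb R^2)}+\sum_i\mu_i\|\sigma_i\|^2_{L^\infty(\Omega_t^1)}.$$

Fix $\Lambda>0$, to be chosen in Section 5.4. Let $T_L$ be the supremum of the times $t\le T$ at which the trajectory is defined and $\int_0^t\Theta\le\Lambda$. Constants $c,C$ and error terms may depend on $\Lambda$ and $T$. The constants do not depend on $L$ or $t$.

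For $t<T_L$, the flow $\Phi_t$ of $\theta$ in the plane extends $X_t$. It is bi-Lipschitz with constant $e^\Lambda$, and $|\Phi_t-\mathrm{id}|\le\Lambda$. In particular, $\Gamma_t$ stays far from the pads and from $\partial(LD)$. We transport the bars, the cells and the $\phi_k$ by $\Phi_t$ without changing notation, so that (G3) remains true.

The next estimate is of the kind used for vortex patches [8].

**Lemma 2.** *For $t<T_L$, the arclength derivative of $X_t$ satisfies $\|X_t'\|_{C^\alpha(\Gamma_0)}\le C$.*

*Proof.* Put $K(t)=1+[X_t']_\alpha$ and $r=cK^{-1/\alpha}$, with $c$ small. By (G1) and the bi-Lipschitz bound, $\Gamma_t$ is a single graph in every disc of radius $r$ centred on it. After scaling to the unit disc, this graph has small $C^{1,\alpha}$ norm.

At this scale, (E1) gives $r^\alpha[\sigma_i]_\alpha\le C\|\sigma_i\|_{L^\infty(\Omega^1_t)}$. Hence $\|pn\|_\infty+r^\alpha[pn]_\alpha\le C(1+\Theta)$. Apply (E2) to $\theta$ minus its value at the centre. This gives $r^\alpha[\nabla\theta]_\alpha\le C(1+\Theta)$ for the one-sided traces on $\Gamma_t$. For pairs of points at distance larger than $r/4$, the same bound follows from $\|\nabla\theta\|_\infty\le\Theta$.

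Since $\partial_tX_t'=\nabla\theta(X_t)X_t'$, we obtain $[\partial_tX_t']_\alpha\le C(1+\Theta)K$. Gronwall's lemma concludes the proof. ∎

### 4.3. Bounds on the stresses and on the multipliers

Fix $t<T_L$ and a load case, whose index we omit. On a bar, let $\phi$ be Lipschitz, equal to $0$ at the first end and to $1$ at the second. For a rigid motion $r$, set

$$\mathcal W(r)=\int\sigma\nabla\phi\cdot r .$$

By equilibrium, this does not depend on $\phi$. Taking $\phi=\phi(s)$, we see that the integrals over cross-sections

$$N=\int\sigma_{ss}\,dy,\qquad Q=\int\sigma_{sy}\,dy,\qquad M(s)=\int y\,\sigma_{ss}\,dy$$

satisfy $\mathcal W(r)=r_1N+r_2Q+\omega\,(Qs-M(s))$ for $r=(r_1-\omega y,\ r_2+\omega s)$. Thus $N$ and $Q$ are constant, and $M$ is affine with slope $Q$. We extend $M$ affinely to $[0,L\ell_b]$.

The following lemma adapts the energy method for Saint-Venant's principle [22].

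**Lemma 3.** *On every bar, $|N|+\sup|M|+L|Q|\le C$. On every cell, $E_k:=\int_{U_k}|\sigma|^2\le C$.*

*Proof.* For $s\in I_b$ the cross-section lies in $\{|y|\le C\}$, so $N^2+M(s)^2\le C\int|\sigma|^2dy$. Feasibility gives $\int_{\Omega_t}|\sigma|^2\le CL$. The first assertion follows by integrating over $I_b$, because $M$ is affine. It implies, on every overlap,

$$|\mathcal W(r)|\le Cd_k^{-1}\|r\|_{L^2(U_k\cap U_l)}. \tag{4.1}$$

By (E3), choose rigid motions $r_k$ with $\|u-r_k\|_{L^2(U_k)}\le Cd_kE_k^{1/2}$. If $U_k$ contains a clamped pad, we can take $r_k=0$, since the radius of the pad is comparable to $d_k$.

Fix a cell $k_0$ and a small $\nu>0$. Let $\pi_k=e^{-\nu\operatorname{dist}(k,k_0)}$, with the distance taken in the intersection graph. Test the state equation with $\tilde u=\sum_k\pi_k\phi_k(u-r_k)$. Grouping the terms by overlaps, we get

$$\sum_k\pi_k\int\phi_k\,\sigma:\varepsilon(u)=\mathcal L(\tilde u)-\sum_{\{k,l\}}\int_{U_k\cap U_l}\sigma\nabla\phi_k\cdot\big[(\pi_k-\pi_l)(u-r_k)+\pi_l(r_l-r_k)\big].$$

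The last term in the bracket contributes $\pm\pi_l\mathcal W(r_l-r_k)$. By (4.1) and the choice of the $r_k$,

$$c\sum_k\pi_kE_k\le C\nu\sum_k\pi_kE_k+C\sum_k\pi_kE_k^{1/2}. \tag{4.2}$$

The last sum comes only from $\mathcal W$ and $\mathcal L$. For $\nu$ small, (4.2) yields $E_{k_0}\le C\sum_k\pi_k$. This is bounded, because the intersection graph is a subdivision of a fixed finite graph. ∎

By (E1), the stresses are now bounded in $C^\alpha$ on $\Omega_t^1$ and on the bars. We can therefore take *local limits*. Given times $t_L<T_L$ and points $x_L\in\Gamma_0$, translate $x_L$ to a bounded position and extract a subsequence. Then:

- the maps $\Phi_{t_L}$ converge locally uniformly;
- the boundaries converge in $C^{1,\beta}_{\rm loc}$;
- the displacements, modulo rigid motions, converge in $C^{1,\beta}_{\rm loc}$ up to the boundary.

The limit domain is a bi-Lipschitz image of a strip or of a half-plane. It carries bounded elastic stresses that are divergence free and traction free.

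**In the half-plane case the limit stresses vanish.** Indeed, they have finite energy by (G4) and Lemma 3. Let $\chi$ be a cutoff that falls from $1$ to $0$ across the image $H_R$ of a half-annulus with radii $R$ and $2R$. Test with $\chi(u-r)$, where $r$ is given by (E3) on $H_R$. This gives $\int\chi|\sigma|^2\le C\int_{H_R}|\sigma|^2$, which tends to zero as $R\to\infty$.

**Lemma 4.** *For large $L$ and $t<T_L$, we have $\int_{\Gamma_t}|\sigma_i|^2\ge cL$ whenever $C_i(\Omega_t)\ge L/2$. Moreover, $|\mu|+\|\theta\circ X_t\|_{C^{1,\alpha}(\Gamma_0)}\le C$ for almost every $t<T_L$.*

*Proof.* We claim that for every $\eta>0$ there is $R$ such that, for large $L$, every cell of a straight part satisfies

$$E_k\le\eta+R\int_{\Gamma_t\cap B(x_k,R)}|\sigma|^2,$$

where $x_k\in U_k$. Otherwise, some local limit is a bounded, nonzero stress that vanishes on the whole boundary of a domain contained in a strip. By isotropy its trace is harmonic, and hence zero by the maximum principle. A symmetric, trace free and divergence free field has harmonic entries, so the stress itself is zero. This contradiction proves the claim.

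Summing over the cells gives $cC_i\le C\rho+C\eta L+C(R)\int_{\Gamma_t}|\sigma_i|^2$. The first assertion follows by taking $\eta$ small.

By Lemma 2, there is a field $\xi$, supported within distance $1$ of $\Gamma_t$, with $\|\xi\|_{W^{1,\infty}}\le C$ and $\xi\cdot n\ge c$. By (2.3), $\|\theta\|_{H^1}^2=-\int_{\Omega_t}\operatorname{div}\theta$, so $\|\theta\|_{H^1}\le CL^{1/2}$. Therefore

$$cL\sum_i\mu_i\le\sum_i\mu_i\int_{\Gamma_t}|\sigma_i|^2\xi\cdot n=\int_{\Gamma_t}\xi\cdot n+a(\theta,\xi)\le CL .$$

Thus $pn$ is bounded in $C^\alpha$. The kernel of $(1-\Delta)^{-1}$ has a logarithmic singularity and decays exponentially, so $\theta$ is bounded. Estimate (E2) gives the last bound. ∎

These estimates apply in particular to $\Omega_0$, so Proposition 1 provides trajectories. They also show that $X_t$ converges in $C^{1,\alpha}$ as $t\uparrow T_L$, and that the limit shape satisfies the hypotheses of Proposition 1. A maximal trajectory is therefore defined beyond $T_L$, and

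$$T_L=T\qquad\text{or}\qquad\int_0^{T_L}\Theta=\Lambda. \tag{4.3}$$

## 5. Passage to the limit

We first show that the boundary remains flat at the unit scale. We then show that the bars do not bend at the scale $L$. Together, these facts will exclude the second alternative in (4.3).

### 5.1. Straight and nearly straight strips

Consider a strip $\{y^-<y<y^+\}$, of width $h=y^+-y^-$ and offset $z=(y^++y^-)/2$. The traction free elastic stress with resultants $N$ and $M$ is $\bar\sigma=\bar s(y)\,e_1\otimes e_1$, where

$$\bar s(y)=\frac Nh+\frac{12(M-Nz)}{h^3}(y-z),\qquad \bar s(y^\pm)=\frac Nh\pm\kappa,\qquad\kappa=\frac{6(M-Nz)}{h^2}. \tag{5.1}$$

Set $p^\pm=1-\sum_i\mu_i\bar s_i(y^\pm)^2$. The bounded solution of (2.1) is

$$\bar\theta(y)=\tfrac12\big(p^-e^{-|y-y^-|}-p^+e^{-|y-y^+|}\big)e_2 .$$

It moves the two sides according to

$$\dot h=\lambda(h)\Big(\sum_i\mu_i\Big(\frac{N_i^2}{h^2}+\kappa_i^2\Big)-1\Big),\qquad \dot z=(1+e^{-h})\sum_i\mu_i\frac{N_i\kappa_i}{h}. \tag{5.2}$$

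**Lemma 5.** *For every $K$ there exist $\eta_0,C>0$ with the following property. Suppose $h\ge1/K$, $|y^\pm|\le K$ and $|\mu|\le K$. Let $\Sigma$ be the region between the curves*

$$X^\pm(s)=(s+s^\pm,y^\pm)+\psi^\pm(s),\qquad \eta:=\sum_\pm\|\psi^\pm\|_{C^{1,\beta}(\mathbb R)}\le\eta_0,$$

*where $s^\pm$ are constants. Let $\sigma_i$ be divergence free and traction free elastic stresses in $\Sigma$, bounded by $K$. Then their resultants $N_i,M_i$ are constant, and the bounded solution $\theta$ of (2.1) satisfies*

$$\|\sigma_i-\bar\sigma_i\|_{C^\beta(\Sigma)}+\|\theta\circ X^\pm-\bar\theta(y^\pm)\|_{C^{1,\beta}(\mathbb R)}\le C\eta .$$

*The estimate on $\theta$ also holds for the region below the single curve $X^+$, with $\sigma_i=0$ and $\bar\theta=-\frac12e^{-|y-y^+|}e_2$.*

*Proof.* The moment is affine and bounded, so it is constant and $Q=0$. The polynomial field $\bar\sigma$ is a divergence free elastic stress in the whole plane. Hence so is $\tilde\sigma=\sigma-\bar\sigma$ in $\Sigma$. Its traction is $O(\eta)$ in $C^\beta$, and its three cross-sectional integrals are $O(\eta)$. By (E1),

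$$\|\tilde\sigma\|_{C^\beta}\le C(\|\tilde\sigma\|_\infty+\eta).$$

Suppose that $\|\tilde\sigma_j\|_\infty>j\eta_j$ along a sequence. Then $\eta_j\to0$. Normalize $\tilde\sigma_j$ in $L^\infty$, and translate in $s$ to a point where its modulus exceeds $1/2$. A limit is a nonzero, bounded, traction free elastic stress in a straight strip, with $\mathcal W=0$. Repeat the proof of (4.2) with a periodic partition of this strip. All sums converge, and the last one is absent, so the limit vanishes. This contradiction proves the estimate on $\sigma$.

For the velocity, let $\Psi(s,y)=(s,y)+\sum_\pm\chi(y-y^\pm)\psi^\pm(s-s^\pm)$, where $\chi$ is a narrow bump function with $\chi(0)=1$. Then $\|\Psi-\mathrm{id}\|_{C^{1,\beta}}\le C\eta$. By (E2), $\theta\circ\Psi$ is bounded in $C^{1,\beta}$ on each of the three flat layers. Pulling back (2.1), we obtain

$$(1-\Delta)(\theta\circ\Psi-\bar\theta)=f+\operatorname{div}H+\sum_\pm g_\pm\,\mathcal H^1|_{\{y=y^\pm\}}.$$

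Here $f=O(\eta)$ in $L^\infty$, and $H=O(\eta)$ in $C^\beta$ on each layer. By the first part, $g_\pm=O(\eta)$ in $C^\beta$. Convolution with the kernel of $(1-\Delta)^{-1}$ gives $\|\theta\circ\Psi-\bar\theta\|_\infty\le C\eta$, and (E2) completes the estimate. The case of a single curve is identical. ∎

### 5.2. The boundary remains flat

**Proposition 3.** *As $L\to\infty$, $\ \sup_{t\le T_L}\|(X_t-\mathrm{id})'\|_{C^\beta(\Gamma_0)}\to0$.*

*Proof.* Freeze each trajectory after $T_L$, and take any points $x_L\in\Gamma_0$. By (G4), along a subsequence, $\Gamma_0$ consists near $x_L$ of one or two arcs that converge to parallel lines. Parametrize these arcs by arclength $s$. The displacements $\psi_L^\pm=X_t-\mathrm{id}$ are bounded in $\mathrm{Lip}([0,T];C^{1,\alpha})$ by Lemma 4. A subsequence converges in $C([0,T];C^{1,\beta}_{\rm loc})$ to some $\psi^\pm$. Define

$$\eta(t)=\sum_\pm\|\psi^\pm(t,\cdot)-\psi^\pm(t,0)\|_{C^{1,\beta}(\mathbb R)}.$$

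This function is Lipschitz, and $\eta(0)=0$.

Fix $t$, outside a null set, with $\eta(t)$ small. From any subsequence we can extract another along which one of two things happens. Either $t>T_L$ and the velocity is zero, or the multipliers, the stresses and the velocity converge locally. In the second case, the limit velocity is the potential (2.1) of the limit configuration. Indeed, the densities are bounded, $\Gamma_t$ has uniformly bounded length in unit discs, and the kernel decays exponentially.

Lemma 5 applies to this limit, with a constant $K$ independent of $t$. In the strip case, the two curves are at distance at least $e^{-\Lambda}h^0$ from each other. In the half-plane case, the stresses vanish. Since $\bar\theta(y^\pm)$ does not depend on $s$, we conclude that

$$\limsup_{L\to\infty}\|\partial_t\psi_L^\pm(t,\cdot)-\partial_t\psi_L^\pm(t,0)\|_{C^{1,\beta}(-R,R)}\le C\eta(t),$$

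with $C$ independent of $R$. Integrate in time, using Fatou's lemma for bounded functions, and let $R\to\infty$. This gives $\eta(t)\le C\int_0^t\eta$ as long as $\eta$ stays small. Hence $\eta\equiv0$. Since the points $x_L$ were arbitrary, the proposition follows. ∎

Every local limit is therefore a stress free half-plane or a straight strip parallel to its bar. In the second case, Lemma 5 with $\eta=0$ identifies the fields as $\bar\sigma_i$ and $\bar\theta$.

Let $y^\pm(t,s)$ be the ordinates of $X_t(s,g^\pm(s))$, and define $h(t,s)$ and $z(t,s)$ accordingly. By compactness, we obtain the following statement.

**(F)** *Fix $H$. On the cross-sections of initial width at most $H$, we have $c\le h\le C(H)$, and (5.1) and (5.2) hold up to errors $o(1)$. The errors are uniform in $s$ and in almost every $t\le T_L$.*

### 5.3. The bars do not bend

**Proposition 4.** *Let $h_b^L(t)$ be the value of $h(t,\cdot)$ at the midpoint of $I_b$. Uniformly for $t\le T_L$ and $s\in I_b$,*

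$$z=o(1),\quad \sup|M_{ib}|=o(1),\quad h(t,s)=h_b^L(t)+o(1),\quad N_{ib}=q_{ib}(h^L)+o(1),$$

*and $C_i(\Omega_t)/L=c_i(h^L)+o(1)$.*

*Proof.* We compute the compliance in two ways, again omitting the index $i$.

*Step 1: energy.* The cells outside the straight parts carry an energy $O(\rho)$. By (F),

$$C_i=\sum_b\int_{I_b}\Big(\frac{N_b^2}h+\frac{12(M_b-N_bz)^2}{h^3}\Big)ds+o(L). \tag{5.3}$$

*Step 2: compatibility.* We claim that, uniformly for bounded $q\in\mathcal Q_i$,

$$C_i=\sum_bq_b\int_{I_b}\Big(\frac{N_b}h-\frac{12z(M_b-N_bz)}{h^3}\Big)ds+o(L). \tag{5.4}$$

The integrand is $\bar s(0)$, the axial strain extrapolated to the axis. Let $\omega=\frac12(\partial_su_y-\partial_yu_s)$, and let $Y(s)$ be the value of $u_s+y\omega$ at $X_t(s,h^0/2)$. For a rigid motion, $u_s+y\omega$ is constant and equals its axial component on the axis. For the displacement associated with $\bar\sigma$, we have $\partial_s\omega=-\bar s'$, so $\partial_s(u_s+y\omega)=\bar s(0)$. Displacements converge locally in $C^1$ modulo rigid motions, so

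$$Y(s+1)-Y(s)=\int_s^{s+1}\bar s(0)+o(1).$$

At either end of $I_b$, (E1) and Lemma 3 show that $Y$ differs by $O(1)$ from the axial component of a nearby $r_k$. The axial components of consecutive $r_k$ differ by $O(1)$, and the nodal cell is reached in $O(\rho)$ steps. Set $w(x)=r_k(Lx)$, where $U_k$ is the cell of the node $x$. Then $w=0$ on $S$, and

$$\ell_b\varepsilon_b(w)=\int_{I_b}\bar s(0)\,ds+o(L),\qquad C_i=\mathcal L_i(u)=f_i\cdot w+O(1).$$

The definition of $\mathcal Q_i$ gives (5.4).

*Step 3: control of the moments.* Test the state equation with fields that are constant on the joints and interpolated along the bars. Since $Q_b=O(1/L)$, the forces $N_b$ satisfy the linear equations defining $\mathcal Q_i$ up to $O(1/L)$. We may thus take $q=N+O(1/L)$ in (5.4). Comparing with (5.3),

$$\sum_b\int_{I_b}\frac{(M_b-N_bz)^2}{h^3}=-\sum_b\int_{I_b}\frac{N_bz\,(M_b-N_bz)}{h^3}+o(L).$$

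Let $\zeta(t)=\max_b\sup_{I_b}|z(t,\cdot)|$. The Cauchy–Schwarz inequality gives $\int_{I_b}M_b^2\le CL\zeta^2+o(L)$. Since $M_b$ is affine, $\sup|M_b|\le C\zeta+o(1)$.

By (5.2), $|\dot z|\le C\zeta+o(1)$ on the straight parts. As $\zeta(0)=0$, Gronwall's lemma gives $\zeta=o(1)$. Hence $\sup|M_b|=o(1)$, and $\kappa=o(1)$ on $I_b$.

*Step 4: the axial forces.* Up to $o(1)$, all the functions $h(\cdot,s)$, $s\in I_b$, now solve the same differential equation with the same initial value. Therefore $h(t,s)=h_b^L(t)+o(1)$. With $q=q_i(h^L)$, identities (5.3) and (5.4) become

$$\frac{C_i}L=\sum_b\frac{\ell_bN_b^2}{h_b^L}+o(1)=\sum_b\frac{\ell_bq_bN_b}{h_b^L}+o(1).$$

The minimality of $q$, together with $\operatorname{dist}(N,\mathcal Q_i)=o(1)$, shows that the last sum is $\sum_b\ell_bq_b^2/h_b^L+o(1)$. Thus $C_i/L=c_i(h^L)+o(1)$, and $\sum_b\ell_b(N_b-q_b)^2/h_b^L=o(1)$. ∎

### 5.4. Proof of Theorem 1

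We show that $\Theta\le C_T+o(1)$ on $[0,T_L]$. Here and below, $C_T$ denotes constants that are **independent of $\Lambda$**.

*Widths and forces.* By (G1) and Proposition 4, $\mathrm{Vol}(\Omega_t)=Lv(h^L)+o(L)$. The volume decreases, so for large $L$ we have $h_b^L\le\bar h$, where $\bar h$ depends only on $G$ and $h^0$. Feasibility and (5.3) then give $|N_{ib}|\le C_T$.

*Multipliers.* We have $h/(1+h)\le\lambda(h)\le1$, and $C_i=L$ whenever $\mu_i>0$. By (2.3) and (F),

$$0\ge\frac{\mathrm{DVol}\,\theta}L=\sum_b\ell_b\lambda(h_b^L)\Big(\sum_i\frac{\mu_iN_{ib}^2}{(h_b^L)^2}-1\Big)+o(1)\ge\frac{\sum_i\mu_i}{1+\bar h}-\sum_b\ell_b+o(1).$$

Hence $|\mu|\le C_T$ for large $L$.

*Stresses and velocity.* Consider any cross-section of bounded initial width, possibly in a fillet. Since $M=o(1)$, equations (5.2) give

$$\dot h\ge-h+o(1),\qquad \dot z=-6(1+e^{-h})\sum_i\frac{\mu_iN_i^2}{h^3}\,z+o(1).$$

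Consequently $h(t,s)\ge e^{-T}h(0,s)+o(1)$ and $|z(t,s)|\le|z(0,s)|+o(1)$. Moreover, $|z(0,s)|\le h(0,s)/2$ and $h(0,s)\ge h^0$. By (5.1), the stress in the limit strip satisfies

$$|\bar s_i|\le|N_i|\,(e^T+3e^{2T})/h^0 .$$

So in every local limit, strip or half-plane, the quantities $\sum_i\mu_i|\sigma_i|^2$, $|\theta|$ and $|\nabla\theta|$ are at most $C_T$. By (E2), the one-sided traces of $\nabla\theta$ converge locally uniformly. By the maximum principle for $1-\Delta$, the traces of $\theta$ and $\nabla\theta$ on $\Gamma_t$ control these fields in the whole plane. This proves $\Theta\le C_T+o(1)$.

Now choose $\Lambda=TC_T+1$. For large $L$, the second alternative in (4.3) is impossible. Hence $T_L=T$, which is assertion (1).

The functions $h^L$ are uniformly Lipschitz and bounded below, and the multipliers are bounded. Along a subsequence, $h^L\to h$ uniformly and the multipliers converge weakly-$*$ to some $\mu$. By (F) and Proposition 4, the limit satisfies the differential equation in (2.4), with $c_i(h)\le1$. On a compact subset of $\{c_i(h)<1\}$, the $i$-th constraint is inactive for large $L$, so $\mu_i=0$ there.

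Thus $h$ solves (2.4) on $[0,T]$, and $T$ is arbitrary. By Proposition 2, $h$ depends neither on the subsequence nor on the trajectories. Assertion (2) now follows from Proposition 4 and the expansion of the volume. ∎

## 6. Comparison with arbitrary shapes

The values $V(G(Z_n))$ are nonincreasing in $n$; let $V_*$ be their limit. We show that, asymptotically, no shape does better than $V_*$.

### 6.1. A lower bound

The proof combines the two-point condition of [10] with a Fourier argument of Hashin–Shtrikman type, in the spirit of [4, 11].

**Proposition 5.** *We have $V_*>0$ and $\liminf_{L\to\infty}V_L/L\ge V_*$.*

*Proof. Step 1: duality.* For every ground structure,

$$V(G)=\max\Big\{\sum_i(f_i\cdot w_i)^2\ :\ \sum_i\varepsilon_b(w_i)^2\le1\ \text{ for all }b\Big\}. \tag{6.1}$$

The inequality $\ge$ follows from $(f_i\cdot w_i)^2\le c_i(h)\sum_b\ell_bh_b\varepsilon_b(w_i)^2$. Conversely, Slater's condition provides $\mu\ge0$ with $V(G)=\min_{h\ge0}\big(v+\sum_i\mu_i(c_i-1)\big)$. Minimizing first in $h$ and then using the duality of norms, we find

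$$V(G)+\sum_i\mu_i=2\min_{q_i\in\mathcal Q_i}\sum_b\ell_b\Big(\sum_i\mu_iq_{ib}^2\Big)^{1/2}=2\max_w\sum_i\sqrt{\mu_i}\,f_i\cdot w_i,$$

where $w$ is constrained as in (6.1). Since $2\sqrt{\mu_i}\,t-\mu_i\le t^2$, this proves (6.1). Testing (6.1) with a fixed, small, smooth field that vanishes on $S$ shows that $V_*>0$.

*Step 2: smooth test fields.* Let $w^n$ be optimal in (6.1) for $G(Z_n)$. Averaging along segments gives

$$\sum_i\big((w_i^n(x)-w_i^n(x'))\cdot(x-x')\big)^2\le|x-x'|^4,\qquad x,x'\in Z_n. \tag{6.2}$$

By the rigidity noted before Theorem 2, $(w^n)$ is bounded on each $Z_k$. A subsequence converges on $Z=\bigcup_kZ_k$ to some $w$ satisfying (6.2).

Using two fixed points $x'$ in independent directions, we see that $w$ is locally bounded in $D$. Suppose $w',w''$ are two cluster values of $w_i$ at $x\in D$. Then $|(w'-w'')\cdot(x-x')|\le2|x-x'|^2$ for all $x'\in Z$, which forces $w'=w''$. Hence $w$ extends continuously to $D$.

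Since $D$ is convex, a dilation followed by a mollification gives smooth fields that satisfy (6.2) near $\overline D$ and have almost the same values on $S\cup F$. We correct the values on $S$ by small bumps and renormalize. Thus, for every $\eta>0$, there are fields $w_i\in C_c^\infty(\mathbb R^2,\mathbb R^2)$, vanishing on $S$, such that

$$\sum_i(f_i\cdot w_i)^2\ge V_*-\eta,\qquad\sum_i(\varepsilon(w_i)(x)\tau\cdot\tau)^2\le1\quad\text{for }x\in\overline D,\ |\tau|=1. \tag{6.3}$$

*Step 3: correctors.* Let $\Omega_L$ be feasible shapes with $\mathrm{Vol}(\Omega_L)=O(L)$. Set $E=\Omega_L/L\subset D$, $\nu=|E|=O(1/L)$ and $g_i=\mathbf 1_E\,\varepsilon(w_i)$.

For $\xi\ne0$, let $a_i(\xi)\in\mathbb C^2$ minimize the elastic energy of $\hat g_i(\xi)+\mathrm i\operatorname{sym}(a\otimes\xi)$. The optimal stress is a multiple of $\tau\otimes\tau$, with $\tau=\xi^\perp/|\xi|$. Hence the minimum equals $|\hat g_i(\xi)\tau\cdot\tau|^2$.

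Define $\hat\varphi_i=\chi a_i$, where $\chi$ is smooth and radial, equal to $0$ for $|\xi|\le1$ and to $1$ for $|\xi|\ge2$. Mikhlin's theorem and Morrey's inequality give

$$\|\varphi_i\|_{W^{1,4}}+\|\varphi_i\|_{C^{1/2}}\le C\nu^{1/4}.$$

Put $u_i=w_i+\varphi_i$. On $E$ we have $\varepsilon(u_i)=g_i+\varepsilon(\varphi_i)$. Since $|\hat g_i|\le C\nu$, Plancherel's identity yields

$$\sum_i\int_EA\varepsilon(u_i):\varepsilon(u_i)\le\sum_i\int|\hat g_i\tau\cdot\tau|^2d\xi+O(\nu^2).$$

The functions $\nu^{-1/2}\mathbf 1_E$ have unit norm and tend weakly to $0$ in $L^2$. Along a subsequence they generate an H-measure [21], which is a probability measure $\mathfrak m$ on $\overline D\times\mathbb S^1$. By its defining property,

$$\frac1\nu\sum_i\int|\hat g_i\tau\cdot\tau|^2d\xi\ \longrightarrow\ \int\sum_i\big(\varepsilon(w_i)(x)\,\xi^\perp\cdot\xi^\perp\big)^2\,d\mathfrak m(x,\xi).$$

By (6.3), the total energy of the $u_i$ on $E$ is therefore at most $\nu+o(1/L)$.

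*Step 4: the supports.* Subtract fixed smooth bumps multiplied by $\varphi_i(x)$, $x\in S$, so that $u_i$ vanishes on $S$. This changes the energy by $o(\nu)$.

Let $r=\rho/L=o(L^{-1/2})$. For $x\in S$, multiply $u_i$ by a cutoff equal to $0$ on $B(x,r/2)$ and to $1$ outside $B(x,r)$. The additional energy is at most

$$C\int_{B(x,r)}\big(|\nabla u_i|^2+r^{-2}|u_i|^2\big)\le C(r^2+\nu^{1/2}r)=o(1/L).$$

The fields $u_i(\cdot/L)$ are now admissible, and $\mathcal L_i(u_i(\cdot/L))\to f_i\cdot w_i$. Elastic energy is scale invariant in the plane, and $C_i(\Omega_L)\le L$. Hence

$$V_*-\eta+o(1)\le\sum_i\mathcal L_i(u_i(\cdot/L))^2\le L\sum_i\int_EA\varepsilon(u_i):\varepsilon(u_i)\le\frac{\mathrm{Vol}(\Omega_L)}L+o(1).$$

Since $\eta$ is arbitrary, the proposition follows. ∎

### 6.2. Proof of Theorem 2

Take $n$ so large that $V(G(Z_n))\le(1+\delta/4)V_*$. By (3.1), there is $T$ such that $v(h(T))\le(1+\delta/2)V_*$. Theorem 1 and Proposition 5 give

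$$\limsup_{L\to\infty}\ \mathrm{Vol}(\Omega_T)/V_L\le1+\delta/2,$$

uniformly over the trajectories. At later times the shapes remain feasible, and their volume does not increase by (2.3). ∎

The same argument shows that $V_L/L\to V_*$.

### 6.3. Many holes are not sufficient

Take $S=\{(0,0),(1/\sqrt3,0)\}$ and a single force $e_2$ at $(0,1)$, in a large domain $D$. A vertical bar of unit thickness gives $V_*\le1$. The field $w=x_2e_2$ in (6.1) gives the reverse inequality, so $V_*=1$.

Let $G_k$ be a triangulated patch, containing these three points, of the equilateral lattice with horizontal edges and side $1/(k\sqrt3)$. Every edge makes an angle of at least $\pi/6$ with the vertical. The field $w=\frac43x_2e_2$ is therefore admissible in (6.1), and $V(G_k)\ge16/9$. By Theorem 1, for every $k$ and every $T$,

$$\liminf_{L\to\infty}\ \min_{t\le T}\ \frac{\mathrm{Vol}(\Omega_t)}{V_L}\ \ge\ \frac{16}9 .$$

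On bounded time intervals, refining this pattern of holes never closes the gap. The ground structures of Theorem 2 succeed because they also contain bars in more and more directions.

## 7. Conclusion and perspectives

For light planar structures started from a feasible ground structure, the $H^1$ null space flow reduces to a convex mirror descent. With a rich enough ground structure, it comes arbitrarily close to the best volume among all topologies, while keeping its own topology.

The results are asymptotic. The graph and the final time are fixed before $L\to\infty$, and the compactness arguments give no value for $L_0$. We have not proved existence for all times at fixed $L$. We have also not treated the discretized algorithm, infeasible initial designs, or volume fractions of order one. In three dimensions, light optimal structures may contain plates as well as bars [7], so a different class of initial designs would be needed.
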